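# On the exact convergence rates of residual-based randomized Kaczmarz methods for matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based Kaczmarz methods for $AX=B$ choose one row for all $p$ right-hand sides. We determine how the gain over the randomized Kaczmarz method depends on $p$. For very tall Gaussian matrices with $n$ columns, we find the exact almost sure decay rate of every singular value of the error, and the worst-case rate of the extended method DREK. For large $n$ the gain is about $1+2/p$. It stops decreasing at $p\approx2\sqrt n$, where the effective rank of the error saturates. For ill-conditioned Gaussian matrices in high dimension, the gain is given by a water-filling formula in the smallest singular values, and it can equal $3$ for every $p$.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times p}$. We study row-action methods for the least-squares solution $X_*=A^+B$ of

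$$AX=B. \tag{1}$$

Strohmer and Vershynin [2] proved linear convergence of the randomized Kaczmarz method (RK), and Zouzias and Freris [3] extended it to inconsistent systems. Recently, Bao et al. [1] proposed the dual-space residual-based randomized extended Kaczmarz method (DREK) for (1). It samples a row according to its squared residual, summed over all $p$ columns. In their tests on random matrices, DREK needs about half as many iterations as its non-adaptive counterpart. Their convergence factor, however, does not involve $p$ and is no better than that of RK.

For one right-hand side, Gower et al. [4] and Steinerberger [5] derived one-step bounds for residual-weighted sampling, and Coleman [6] studied related bounds for the Jacobi method. For uniformly distributed row directions, the bound in [5] improves the RK factor $1-1/n$ to $1-3/(n+2)$. Chen and Powell [7] found the almost sure rate for independent uniform directions. Newman [8] and Forrester [9] computed Lyapunov spectra of invariant random matrix products in terms of digamma functions. Ben Arous et al. [10] and Collins-Woodfin et al. [11] derived high-dimensional limits of stochastic gradient descent. In [7–11], the sampling does not depend on the current error.

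This leads to a question that is specific to matrix equations: *how much of the factor three survives when $p$ right-hand sides share one row index?* We answer it in two regimes.

- For very tall Gaussian matrices, the squared error decays with exponent
$$\rho(n,p)=\min_{1\le k\le\min(p,n-1)}\frac1k\Big[\psi\Big(\frac n2+1\Big)-\psi\Big(\frac{n-k}2\Big)\Big], \tag{2}$$
up to an error that vanishes as $m\to\infty$ (Theorem 1).
- If the $K$ smallest squared singular values are far below the others and asymptotically proportional to $\mu_1\le\dots\le\mu_K$, the gain over RK is
$$\min_{1\le k\le\min(p,K)}\ \frac{k+2}{\sum_{j\le k}\mu_1/\mu_j} \tag{3}$$
in a high-dimensional limit (Theorem 2).

A direct extension of the one-step argument of [5] gives the factor $1-(1+2/p)/(n+2)$ for uniform directions. It gives no matching lower bound, and it shows neither the saturation in (2) nor the law (3). To our knowledge, both formulas are new.

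Throughout, $a_i^T$ is the $i$th row of $A$, $u_i=a_i/|a_i|$ and $P_i=I-u_iu_i^T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The eigenvalues of $E^TE$ are $\lambda_1(E)\ge\lambda_2(E)\ge\cdots$, padded with zeros. The orthogonal projector onto $L$ is $\Pi_L$, and $B^\perp=B-AX_*$. Finally, $\psi=\Gamma'/\Gamma$, and $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb R^n$.

Section 2 recalls the method and proves both results. Section 3 evaluates the formulas, and Section 4 concludes.

## 2 Exact rates of residual-based randomized Kaczmarz methods

The method of [1] is as follows. A step whose residual vanishes is skipped.

> **Algorithm 1** (DREK for $AX=B$)
>
> **Input:** $A$, $B$, $X^{(0)}$ and $Z^{(0)}=B$. For $t=0,1,\dots$:
>
> 1. Select column $j$ with probability $\|A_{:,j}^TZ^{(t)}\|^2/\|A^TZ^{(t)}\|^2$.
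> 2. Set $Z^{(t+1)}=Z^{(t)}-A_{:,j}A_{:,j}^TZ^{(t)}/|A_{:,j}|^2$.
> 3. With $R=B-AX^{(t)}-Z^{(t+1)}$, select row $i$ with probability $\|R_{i,:}\|^2/\|R\|^2$.
> 4. Set $X^{(t+1)}=X^{(t)}+a_iR_{i,:}/|a_i|^2$.

When $Z^{(t)}=B^\perp$, the error $E_t=X^{(t)}-X_*$ follows the *row iteration*

$$E_{t+1}=P_{i_t}E_t,\qquad i_t\sim\Pr\nolimits_{E_t},\qquad \Pr\nolimits_E(i)=\frac{|E^Ta_i|^2}{\|AE\|^2}. \tag{4}$$

This is also the residual-based method for a consistent equation. RK is the same recursion with probabilities $|a_i|^2/\|A\|^2$.

Let $n\ge2$ and $q=\min(p,n-1)$, and put

$$\Lambda_0=0,\qquad \Lambda_k=\psi\Big(\frac n2+1\Big)-\psi\Big(\frac{n-k}2\Big)\quad(1\le k\le n-1).$$

The sequence $\Lambda_1,\Lambda_2,\dots$ is strictly convex, so $\Lambda_k/k$ first decreases and then increases. Let $k_*$ be its largest minimizer and $k_p=\min(p,k_*)$. Then $\rho=\rho(n,p)=\Lambda_{k_p}/k_p$. Define

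$$\rho_j=\rho\quad(j\le k_p),\qquad \rho_j=\Lambda_j-\Lambda_{j-1}>\rho\quad(k_p<j\le q).$$

We need three lemmas. The first shows that residual-based sampling shrinks a volume at a rate independent of the shape of the error, provided the volume carries all of the error.

**Lemma 1.** *Let $E\ne0$, let $L$ be a subspace of dimension $k\in[1,n-1]$, and let $\zeta=\|(I-\Pi_L)E\|^2/\|E\|^2$. Then*

$$\int-\log\big(1-|\Pi_Lu|^2\big)\,\frac{n|E^Tu|^2}{\|E\|^2}\,d\sigma(u)=\Lambda_k-\frac{2\zeta}{n-k}.$$

*Proof.* Under $\sigma$, the variable $b=|\Pi_Lu|^2$ has law $\mathrm{Beta}(\frac k2,\frac{n-k}2)$. Averaging over the orthogonal groups of $L$ and $L^\perp$ replaces the weight by

$$(1-\zeta)\frac{nb}{k}+\zeta\,\frac{n(1-b)}{n-k}.$$

Under this weight, $b$ is a mixture of $\mathrm{Beta}(\frac k2+1,\frac{n-k}2)$ and $\mathrm{Beta}(\frac k2,\frac{n-k}2+1)$, with proportions $1-\zeta$ and $\zeta$. For $\mathrm{Beta}(x,y)$, the mean of $-\log(1-b)$ is $\psi(x+y)-\psi(y)$. Now use $\psi(y+1)=\psi(y)+1/y$. ∎

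**Lemma 2.** *There are absolute constants $C_0,C$ with the following property. Let $A$ have independent $N(0,1)$ entries, with $m\ge C_0n^5$. Put*

$$T=7\log m,\qquad \varphi(b)=\min\{-\log(1-b),T\},\qquad \varepsilon=\frac{Cn^2(\log m)^{3/2}}{\sqrt m}.$$

*Then, with probability at least $1-C/m$:*

*(a) $(u_i^Tu_j)^2\ge e^{-T}$ for all $i,j$;*

*(b) for all $p$ and all $E,L$ as in Lemma 1,*
$$\Big|\sum_i\Pr\nolimits_E(i)\,\varphi(|\Pi_Lu_i|^2)-\Lambda_k+\frac{2\zeta}{n-k}\Big|\le\varepsilon;$$

*(c) $\|A^TA-mI\|_2\le\eta m$, where $\eta=C\sqrt{(n+\log m)/m}\le1/2$.*

*Proof.* Part (c) is the standard bound for the extreme singular values of a Gaussian matrix. The $u_i$ are independent with law $\sigma$, and they are independent of the lengths $|a_i|$. For a unit vector $v$ we have $\sigma(|u^Tv|\le x)\le\sqrt n\,x$. A union bound gives (a).

For (b), let $\sigma_A$ put mass $|a_i|^2/\|A\|^2$ at $u_i$. By Chebyshev's inequality, the squares of these masses sum to $O(1/m)$ with probability $1-O(1/m)$.

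Consider the sets $\{u:u^TM_1u>0,\ u^TM_2u>0\}$ with symmetric $M_1,M_2$. Each is an intersection of two half-spaces in the $n(n+1)/2$ entries of $uu^T$. By Sauer's lemma, they cut out at most $(m+1)^{n(n+1)}$ subsets of $m$ points. Condition on the lengths, and apply symmetrization, the maximal inequality for Rademacher sums and the bounded differences inequality [14]. With probability $1-O(1/m)$, the measures $\sigma_A$ and $\sigma$ then differ on all these sets by at most

$$\Delta=O\big(n\sqrt{\log m/m}\big)\le 1/(2n).$$

Put $f=\varphi(|\Pi_Lu|^2)\in[0,T]$ and $g=|E^Tu|^2/\|E\|^2\in[0,1]$. The sets $\{f>y,\ g>x\}$ belong to the class above. Integrating over $x$ and $y$ gives

$$|\sigma_A(fg)-\sigma(fg)|\le T\Delta,\qquad |\sigma_A(g)-1/n|\le\Delta .$$

The sum in (b) equals $\sigma_A(fg)/\sigma_A(g)$, so it is within $4nT\Delta$ of $n\sigma(fg)$.

Finally, $1-|\Pi_Lu|^2\ge(u^Tv)^2$ for a unit vector $v\perp L$. Removing the truncation therefore changes $n\sigma(fg)$ by at most $n\int_T^\infty\sqrt n\,e^{-y/2}dy=2n^{3/2}m^{-7/2}$. Lemma 1 completes the proof. ∎

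We fix such a matrix $A$ until the end of Corollary 1. Let $E$ have rank at least $l$. Let $L_l$ be spanned by its first $l$ left singular vectors, and put $b_l=|\Pi_{L_l}u_i|^2$ and $b_0=0$. Write $\lambda_j=\lambda_j(E)$ and $\lambda_j'=\lambda_j(P_iE)$. Then

$$1-b_l\ \le\ \frac{\lambda_1'\cdots\lambda_l'}{\lambda_1\cdots\lambda_l}\ \le\ 1-b_l+2^n\frac{\lambda_{l+1}}{\lambda_l}. \tag{5}$$

To see this, work in the singular bases of $E$. The principal minor of $E^TP_iE$ on an index set $I$ is $\big(1-\sum_{j\in I}c_j^2\big)\prod_{j\in I}\lambda_j$, where the $c_j$ are the coordinates of $u_i$. The product $\lambda'_1\cdots\lambda_l'$ is at least the leading minor of order $l$, and at most the sum of all principal minors of order $l$.

If $E^Ta_h=0$ for some $h$, then $u_h\perp L_l$. Lemma 2(a) then gives $1-b_l\ge e^{-T}$, that is,

$$1-b_l=e^{-\varphi(b_l)}. \tag{6}$$

The upper bound in (5) is useful only at a gap between singular values. The next function is dominated by terms that have such a gap. The idea of combining exterior powers with widely separated weights comes from Eskin, Margulis and Mozes [12].

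**Lemma 3.** *Let $1\le j\le q$. Put $\beta_1=\rho$, and $\beta_j=\Lambda_j-\Lambda_{j-1}$ for $j\ge2$. For every $\alpha>0$ there are $s\in(0,1)$ and $M>0$ such that*

$$V_j(E)=\sum_{l=j}^q\Big(e^{lM}(\lambda_j\cdots\lambda_l)^{1/(l-j+1)}\Big)^s$$

*satisfies*

$$\sum_i\Pr\nolimits_E(i)V_j(P_iE)\le e^{-s(\beta_j-2\varepsilon-\alpha)}V_j(E).$$

*This holds for every $E\neq0$ of rank at most $q$, provided, when $j\ge2$, that $E^Ta_h=0$ for some $h$.*

*Proof.* No term of $V_j$ increases under a projection, so we may assume $\lambda_j>0$. Let $g_l$ be the mean of $\log\lambda_j,\dots,\log\lambda_l$. For a parameter $R>0$, call $l$ *leading* if $g_l+lM$ is within $R$ of its maximum over $l$. The other terms sum to at most $ne^{-sR}V_j(E)$.

Let $l<q$ be leading, and put $r=l-j+1$. Comparison with the indices $l+1$ and $l-1$ gives

$$g_l-\log\lambda_{l+1}\ge(r+1)(M-R),\qquad g_l-\log\lambda_l\le(r-1)(M+R).$$

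The second inequality is trivial if $l=j$. Hence $\lambda_{l+1}\le\delta\lambda_l$, where $\delta=e^{2nR-2M}$. This also holds for $l=q$, since $\lambda_{q+1}=0$.

For a leading $l$, apply the upper bound in (5) at $l$. Apply the lower bound in (5), together with (6), at $j-1$. They show that $g_l$ decreases by at least

$$\xi=\frac{\varphi(b_l)-\varphi(b_{j-1})-2^ne^T\delta}{l-j+1}.$$

For $L=L_l$ we have $\zeta\le n\delta$. Lemma 2(b) therefore gives

$$\mathbb E\,\xi\ge\frac{\Lambda_l-\Lambda_{j-1}}{l-j+1}-2\varepsilon-(2n+2^ne^T)\delta .$$

The first term is at least $\beta_j$, by the definition of $\rho$ if $j=1$ and by convexity if $j\ge2$. Since $\xi$ lies in an interval of length $T$, Hoeffding's lemma gives $\mathbb Ee^{-s\xi}\le\exp(-s\mathbb E\xi+s^2T^2/8)$. Thus the expected ratio $V_j(P_iE)/V_j(E)$ is at most

$$\exp\Big(-s\big[\beta_j-2\varepsilon-(2n+2^ne^T)\delta-sT^2/8\big]\Big)+ne^{-sR}.$$

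Choose $s$ small, then $R$ large, and then $M$ large. ∎

**Theorem 1.** *Let $A$ satisfy the conclusions of Lemma 2. Let $E_0$ have rank $\min(p,n)$, and if $p<n$, let its column space contain no $a_i$. Then the iteration (4) satisfies, almost surely,*

$$\limsup_{t\to\infty}\Big|\frac1t\log\|E_t\|^2+\rho(n,p)\Big|\le2\varepsilon$$

*and*

$$\limsup_{t\to\infty}\Big|\frac1t\log\lambda_j(E_t)+\rho_j\Big|\le2n\varepsilon\qquad(1\le j\le q).$$

*Proof.* The assumptions, which hold for almost every $E_0$, imply that $E_1$ has rank $q$. For $t\ge1$ we have $E_t^Ta_{i_{t-1}}=0$. Hence (6) applies, and by (5) the rank stays equal to $q$.

We have $V_j\ge\lambda_j^s$. Lemma 3, Markov's inequality and the Borel–Cantelli lemma give $\limsup t^{-1}\log\lambda_j(E_t)\le-\beta_j+2\varepsilon$, because $\alpha$ is arbitrary. For $j\le k_p$ we use $\lambda_j\le\lambda_1$ instead. Thus

$$\limsup_{t\to\infty}\frac1t\log\lambda_j(E_t)\le-\rho_j+2\varepsilon\qquad(1\le j\le q). \tag{7}$$

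By (5) and (6), one step decreases $\log(\lambda_1\cdots\lambda_l)$ by at most $\varphi(b_l)\in[0,T]$. By Lemma 2(b), the conditional mean of $\varphi(b_l)$ is at most $\Lambda_l+\varepsilon$. The strong law for bounded martingale differences yields

$$\liminf_{t\to\infty}\frac1t\log(\lambda_1\cdots\lambda_l)(E_t)\ge-\Lambda_l-\varepsilon. \tag{8}$$

For $l=k_p$, this gives $\liminf t^{-1}\log\lambda_1(E_t)\ge-\rho-\varepsilon$. Together with (7), it proves the first claim.

For the second claim take $l=\max(j,k_p)$, so that $\rho_1+\dots+\rho_l=\Lambda_l$. Subtracting the bounds (7) for the other $l-1$ indices from (8) gives $\liminf t^{-1}\log\lambda_j(E_t)\ge-\rho_j-(2l-1)\varepsilon$. ∎

For RK, the same proof applies with the weight in Lemma 1 removed. It gives, for every $p$, the exponent $\rho_{\rm RK}=\psi(\frac n2)-\psi(\frac{n-1}2)$ known from [7].

**Corollary 1.** *For every $B$ and $X^{(0)}$, DREK satisfies*

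$$\limsup_{t\to\infty}\frac1t\log\|X^{(t)}-X_*\|^2\le-\rho(n,p)+2\varepsilon\quad\text{almost surely.}$$

*If $A^TB=0$, then for almost every $X^{(0)}$ the lower limit is almost surely at least $-\rho(n,p)-2\varepsilon$.*

*Proof.* If $A^TB=0$, DREK is the iteration (4), and Theorem 1 gives the second claim.

For the first claim, we begin with the column steps. Put $z_t=\|Z^{(t)}-B^\perp\|$, which is nonincreasing. By Lemma 2(c), $\|A^TZ^{(t)}\|^2\ge mz_t^2/2$. A step with column $j$ sets row $j$ of $A^TZ$ to zero. It changes the other rows by at most $\eta mz_t/|A_{:,j}|\le\eta\sqrt{2m}\,z_0$ in Frobenius norm. So at time $t$, the rows selected earlier have total norm at most $t\eta\sqrt{2m}\,z_0$. It follows that

$$\mathbb E\big[z_t^2\,\mathbf 1\{\text{step }t\text{ repeats a column}\}\big]\le4t^2\eta^2z_0^2 .$$

Unless $z_n=0$, some step $t\le n$ repeats a column. Hence $\mathbb Ez_n^2\le4n^3\eta^2z_0^2$. Since $n\rho\le n\Lambda_1$ is bounded, $4n^3\eta^2\le e^{-n\rho}$ when $C_0$ is large. Repeating the argument on blocks of $n$ steps gives $\mathbb Ez_t^2=O(e^{-\rho t})$.

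Put $G_t=A^+Z^{(t)}$ and $\chi_t=\|G_t\|+\|G_{t+1}\|$, so that $\mathbb E\chi_t^2=O(e^{-\rho t})$. The row is drawn from $\Pr_{E_t+G_{t+1}}$, and

$$E_{t+1}=\tilde E_{t+1}-u_{i_t}u_{i_t}^TG_{t+1},\qquad \tilde E_{t+1}=P_{i_t}E_t .$$

For $t\ge1$, the matrix $\tilde E_t$ has rank at most $q$. It is within $\chi_t$ of both $E_t$ and $E_t+G_{t+1}$.

The function $V_1$ is continuous, homogeneous of degree $2s$, and comparable to $\|\cdot\|^{2s}$. Put $\vartheta=e^{-s(\rho-2\varepsilon-2\alpha)}$. By Lemma 3 and compactness, there is $\delta_0>0$ such that the conditional mean of $V_1(\tilde E_{t+1})$ is at most $\vartheta V_1(\tilde E_t)$ whenever $\chi_t\le\delta_0\|\tilde E_t\|$. In the opposite case, $V_1(\tilde E_{t+1})=O(\chi_t^{2s})$. Therefore

$$\mathbb EV_1(\tilde E_{t+1})\le\vartheta\,\mathbb EV_1(\tilde E_t)+O(e^{-s\rho t}).$$

Thus $\mathbb E\|E_t\|^{2s}=O(\vartheta^t)$, and the Borel–Cantelli lemma finishes the proof. ∎

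**Corollary 2.** *As $n\to\infty$, we have $\rho(n,p)/\rho_{\rm RK}\to1+2/p$ for fixed $p$. Moreover, $k_*=(2+o(1))\sqrt n$, and for all $p\ge k_*$,*

$$\rho(n,p)/\rho_{\rm RK}=1+2/\sqrt n+O(1/n).$$

*Proof.* We have $\psi'(x)=(x-\frac12)^{-1}+O(x^{-3})$. Hence $n\rho_{\rm RK}=1+O(1/n)$, and for $k\le n/2$,

$$\frac{n\Lambda_k}k=1+\frac2k+\frac k{2n}+O\Big(\frac1n+\frac{k^2}{n^2}\Big).$$

The claims follow because $\Lambda_k/k$ is unimodal. ∎

Thus, in the limit $m\to\infty$, the sampling rule keeps $k_p$ singular values of the error at a common exponent, and the others decay strictly faster. A similar clustering occurs for Brownian particles with rank-dependent drifts [13].

We now turn to ill-conditioned matrices. Fix $K$ and $D=\mathrm{diag}(\mu_1,\dots,\mu_K)$ with $0<\mu_1\le\dots\le\mu_K$. The slow part of the error will follow the equation

$$F'=v(F):=-DF\Big(I+\frac{2S}{\operatorname{tr}S}\Big),\qquad S=F^TDF,\quad F\in\mathbb R^{K\times p}. \tag{9}$$

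With $v(0)=0$, the field $v$ is homogeneous of degree one and globally Lipschitz. Put

$$\gamma_p=\min_{1\le k\le\min(p,K)}\frac{k+2}{\sum_{j\le k}1/\mu_j}.$$

**Lemma 4.** *For every $F(0)\ne0$, the limit of $-x^{-1}\log\|F(x)\|^2$ as $x\to\infty$ exists and is at least $2\gamma_p$. It equals $2\gamma_p$ for almost every $F(0)$.*

*Proof.* We have $v=-\nabla U/\operatorname{tr}S$, where $U=\frac14\big((\operatorname{tr}S)^2+2\operatorname{tr}S^2\big)$. So $\theta=F/\|F\|$ follows the gradient flow of the polynomial $U$ on the unit sphere, up to a time change with speed bounded above and below. Bounded trajectories of analytic gradient flows converge [15]. Hence $\theta$ tends to a point, again called $\theta$, with $v(\theta)=-\lambda\theta$. The limit in the lemma is $2\lambda$.

Rotate the columns so that $S/\operatorname{tr}S=\mathrm{diag}(\pi_1,\dots,\pi_p)$ at $\theta$. The columns with $\pi_l=0$ vanish. The others are orthogonal eigenvectors of $D$, with eigenvalues $\lambda/(1+2\pi_l)$. In a suitable eigenbasis of $D$, they are multiples of the coordinate vectors $e_j$, $j\in I$, where $|I|=k\le\min(p,K)$. Summing $1+2\pi_l$ over these columns gives

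$$k+2=\lambda\sum_{j\in I}1/\mu_j. \tag{10}$$

Therefore $\lambda\ge\gamma_p$.

For $j\notin I$, the tangent direction $e_je_l^T$ does not change $S$ to first order. It is therefore an eigenvector of the linearized flow on the sphere, with eigenvalue $\lambda-\mu_j(1+2\pi_l)$. For a $C^1$ diffeomorphism, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set [16, Theorem 2]. Apply this to the time-one map. For almost every $F(0)$, we obtain $\mu_j(1+2\pi_l)\ge\lambda$ for all $j\notin I$ and all $l$.

The nonzero columns now show that $I=\{1,\dots,k\}$, after relabelling equal eigenvalues. If $k<p$, a zero column shows that $\mu_j\ge\lambda$ for $j>k$. Also, $\mu_j<\lambda$ for $j\le k$. Hence $2+\sum_{j\le l}(1-\lambda/\mu_j)$ is minimized over $l\le\min(p,K)$ at $l=k$, where it vanishes by (10). This says that $\lambda\le\gamma_p$. ∎

**Theorem 2.** *Fix $p$, $D$ and $\kappa\ge1$. Let $n\to\infty$ with $m/n^2\to\infty$, $\log m=o(n)$ and $\tau=\tau_n\to0$, $\tau>0$. Let the rows of $A$ be independent centered Gaussian vectors with covariance $\Sigma=\mathrm{diag}(\tau D,N)$, where $N$ is diagonal with entries in $[1,\kappa]$. Put $\nu=\operatorname{tr}N$ and $h=\tau/\nu$.*

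*Run (4) from $E_0=\binom{F_0}{Y_0}$, where $F_0\in\mathbb R^{K\times p}$ is fixed and nonzero, and $\|Y_0\|$ is bounded. Then for every $x>0$,*

$$\|E_{\lfloor x/h\rfloor}\|^2\to\|F(x)\|^2\quad\text{in probability},$$

*where $F$ solves (9) with $F(0)=F_0$. For RK, the same holds with $F'=-DF$.*

Both methods commute with orthogonal changes of variables, so taking $\Sigma$ diagonal is no restriction.

*Proof.* Constants may now depend on $p$, $D$, $\kappa$ and the bound on $\|E_0\|$. All error terms are uniform in the state. Write $E_t=\binom{F_t}{Y_t}$, $a_i=\Sigma^{1/2}g_i$ and $a=(a_{\rm s},a_{\rm f})$. Suppressing $t$, put

$$\Xi=\Sigma^{1/2}E,\quad W=\Xi^T\Xi,\quad w=\operatorname{tr}W,\quad \Theta=I+2W/w,\quad r=E^Ta=\Xi^Tg .$$

We write $\Delta$ for a one-step increment and $\mathbb E_t$ for conditional expectation. If $w=0$, all increments vanish. Since $\|E_t\|$ is nonincreasing, $F$ and $w$ are bounded. Note that $\nu\asymp n$ and $\tau\|F\|^2+\|Y\|^2\le Cw$.

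*Step 1: moments.* By Bernstein's inequality and $\log m=o(n)$, with probability tending to one we have $|g_i|^2\le2n$ and $|a_i|^2=(1+o(1))\nu$ for all $i$.

We also use [17, Theorem 4.2]. For fixed $k\ge2$ and $\delta>0$, and $m\ge C(k,\delta)n^{k/2}$, it states that with probability tending to one,

$$\sup_{|y|=1}\Big|\frac1m\sum_i|g_i^Ty|^k-\mathbb E|g_1^Ty|^k\Big|\le\delta .$$

Take $k=2$ and $k=4$, and polarize. This gives $\frac1m\sum_i(g_i^Ty)^2(g_i^Ty')^2=1+2(y^Ty')^2+o(1)$, uniformly over unit vectors $y,y'$. Now $|r|^2/w$ is a convex combination of squares $(g^Ty)^2$. Hence, for any weights $\omega_i=1+o(1)$,

$$\mathbb E_t[\omega\,gg^T]=I+2\Xi\Xi^T/w+o(1)\quad\text{in spectral norm}. \tag{11}$$

Next take $k=6$, after adding rows if there are fewer than $Cn^3$. The sixth empirical moments are then at most $C(1+n^3/m)=o(n)$. By Hölder's inequality, for all matrices $\Xi_1,\Xi_2$,

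$$\mathbb E_t\,|\Xi_1^Tg|^2|\Xi_2^Tg|^2=o(n)\,\|\Xi_1\|^2\|\Xi_2\|^2. \tag{12}$$

*Step 2: increments.* Since $\Delta F=-a_{\rm s}r^T/|a|^2$, (11) and (12) give

$$\mathbb E_t\Delta F=-hDF\Theta+o\big(\sqrt{\tau w}/n\big),\qquad \mathbb E_t\|\Delta F\|^2=o(\tau w/n). \tag{13}$$

Also $\|\Delta F\|\le C\sqrt{\tau w}$. It follows that $\Delta(\tau S)$ has conditional mean $O(\tau w/n)$ and conditional second moment $o(w^2/n)$.

For a diagonal matrix $H$ of the size of $N$, define

$$J_H=Y^THY-\frac{\operatorname{tr}H}{\nu}\,\tau S,\qquad \mathcal LH=HN-\frac{\operatorname{tr}(HN)}{2\nu}N .$$

Then $\|J_H\|\le C\|H\|_2w$, and $J:=J_N=W-2\tau S$. With $b=Y^THa_{\rm f}$, we have

$$\Delta(Y^THY)=-\frac{br^T+rb^T}{|a|^2}+\frac{a_{\rm f}^THa_{\rm f}}{|a|^4}\,rr^T .$$

Write $\{M_1,M_2\}=M_1M_2+M_2M_1$. By (11), the main part of the conditional mean of this increment is

$$\frac1\nu\Big(-\{Y^THNY,\Theta\}+\frac{\operatorname{tr}(HN)}\nu W\Theta\Big)=-\frac1\nu\{J_{\mathcal LH},\Theta\}.$$

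Here we used $W\Theta=\{\tau S+J/2,\Theta\}$. Put $d(H)=n^{-1}\max_i|a_{i,\rm f}^THa_{i,\rm f}-\operatorname{tr}(HN)|$. Including the error terms, we obtain

$$\begin{aligned}\mathbb E_t\Delta J_H&=-\frac1\nu\{J_{\mathcal LH},\Theta\}+\big(o(\|H\|_2)+O(d(H))\big)\frac wn,\\ \mathbb E_t\|\Delta J_H\|^2&=o\big(\|H\|_2^2w^2/n\big).\end{aligned} \tag{14}$$

*Step 3: $W$ stays close to $2\tau S$.* Let $H(y)=e^{-y\mathcal L}N$ for $y\ge0$. As a map on diagonal entries, $-\mathcal L$ has nonnegative off-diagonal coefficients. Also $\mathcal LI=N/2\succeq I/2$. The comparison principle gives $0\preceq H(y)\preceq\kappa e^{-y/2}I$.

On the event of Step 1, $d(H(y))\le Ce^{-y/2}$. For each $y$, Bernstein's inequality gives $d(H(y))\to0$ in probability. By dominated convergence, $\int_0^\infty d(H(y))\,dy=o(1)$ with probability tending to one. Fix a matrix $A$ with this property and those of Step 1, and define

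$$\Phi=\int_0^\infty\|J_{H(y)}\|^2dy .$$

Since $\partial_yJ_{H(y)}=-J_{\mathcal LH(y)}$ and $\Theta\succeq I$, (14) gives

$$\mathbb E_t\Delta\Phi=\frac2\nu\int_0^\infty\partial_y\operatorname{tr}\big(J_{H(y)}\Theta J_{H(y)}\big)\,dy+o(w^2/n)\le-\frac2\nu\|J\|^2+o(w^2/n).$$

As $w\le C(\|J\|+\tau)$, it follows that

$$\mathbb E_t\Delta\Phi\le-\|J\|^2/\nu+o(\tau^2/n). \tag{15}$$

Moreover, $\Phi\le Cw^2\le C(\|J\|^2+\tau^2)$. Hence $\mathbb E\Phi_{t+1}\le(1-c/n)\mathbb E\Phi_t+C\tau^2/n$ for some $c>0$. So $\mathbb E\Phi_{t_0}=O(\tau^2)$ at a time $t_0=O(n\log(1/\tau))$. Summing (15) from $t_0$, we obtain

$$h\sum_{t_0\le t\le x/h}\mathbb E\|J_t/\tau\|^2=O(\tau)+o(1)\to0. \tag{16}$$

*Step 4: the limit.* From $W=2\tau S+J$ we get

$$\Big\|\frac Ww-\frac S{\operatorname{tr}S}\Big\|\le C\min\Big\{1,\frac{\|J\|}{\tau\|F\|^2}\Big\}\le\frac{C\sqrt{\|J\|/\tau}}{\|F\|}\qquad(F\ne0).$$

Thus (13) becomes $\mathbb E_t\Delta F=h\,(v(F_t)+\mathcal E_t)$, with $\|\mathcal E_t\|\le C\sqrt{\|J_t\|/\tau}+o(1)$.

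The times $t<t_0$ contribute $O(\sqrt\tau\log(1/\tau))$ to $h\sum_{t\le x/h}\mathbb E\|\mathcal E_t\|$. The later times contribute $o(1)$, by (16) and Hölder's inequality. By (13), the martingale part of $F_t$ has total variance $o(1)$. Doob's and Gronwall's inequalities now give

$$\max_{t\le x/h}\|F_t-F(th)\|\to0\quad\text{in probability}.$$

Finally, $\|Y_t\|^2\le C(\|J_t\|+\tau)$, so $h\sum_{t\le x/h}\mathbb E\|Y_t\|^2\to0$. By monotonicity, $\|E_t\|^2$ lies between $\|F_t\|^2$ and the average of $\|E_{t'}\|^2$ over any preceding window. Take a window of $\delta/h$ steps, let $n\to\infty$, and then let $\delta\to0$. This proves the claim.

For RK, the right side of (11) is $I+o(1)$, and the same proof applies with $\Theta=I$. ∎

**Corollary 3.** *In Theorem 2, let $\mathrm{IT}(\delta)$ and $\mathrm{IT}_{\rm RK}(\delta)$ be the numbers of steps that (4) and RK need to reach $\|E_t\|^2\le\delta$. For almost every $F_0$,*

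$$\lim_{\delta\to0}\lim_{n\to\infty}\frac{\mathrm{IT}_{\rm RK}(\delta)}{\mathrm{IT}(\delta)}=\frac{\gamma_p}{\mu_1},$$

*where the inner limit is in probability. This is the gain (3). It does not depend on $N$, and it lies in $[1+2/\min(p,K),\,3]$. For $p,K\ge2$, it equals $3$ if and only if $\mu_2\ge3\mu_1$.*

*Proof.* The function $\|F(x)\|$ is strictly decreasing. So for small $\delta$, Theorem 2 shows that $h\,\mathrm{IT}(\delta)$ tends to the time at which $\|F\|^2=\delta$. By Lemma 4, this time is $(1+o(1))\log(1/\delta)/(2\gamma_p)$ as $\delta\to0$. For RK the same holds with $\mu_1$ in place of $\gamma_p$.

The bounds follow from $\mu_1/\mu_j\le1$ and from the choice $k=1$. If $\mu_2\ge3\mu_1$, the denominator in (3) is at most $(k+2)/3$ for every $k$. Otherwise $k=2$ gives a value below $3$. ∎

Equivalently, $\gamma_p$ is the water level determined by

$$\sum_{j\le\min(p,K)}(\gamma_p/\mu_j-1)_+=2 .$$

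A single right-hand side puts both extra units of speed on the slowest mode. Several right-hand sides must share them among the slow modes.

## 3 Numerical examples

The values below are evaluations of the formulas. No new simulations are reported.

**Example 1.** Isotropic matrix. For $n=100$ we have $k_*=17$, and Theorem 1 gives the following gains as $m\to\infty$.

| $p$ | 1 | 2 | 10 | $\ge17$ |
|---|---|---|---|---|
| $\rho/\rho_{\rm RK}$ | 2.97 | 1.99 | 1.25 | 1.21 |

**Example 2.** Ill-conditioned matrix. For $D=\mathrm{diag}(1,\,1.5,\,2,\,2.5)$, the gain (3) is $3$ for $p=1$ and $2.4$ for $p=2$. It is $30/13\approx2.31$ for every $p\ge3$.

In the random-matrix tests of [1], $p$ lies between 30 and 80, and the non-adaptive extended Kaczmarz method takes between 1.90 and 2.45 times as many iterations as DREK. These ratios are far above $1+2/p$ and close to the values in Example 2. The matrices tested there have $m$ comparable to $n$, so our theorems do not cover them, and the agreement is only suggestive.

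## 4 Conclusion

The gain from a shared residual-based row index depends on the number of right-hand sides and on the lower end of the spectrum. For very tall isotropic Gaussian matrices it falls from about $3$ to about $1+2/\sqrt n$ as $p$ grows, and (2) is the worst-case almost sure rate of DREK. For ill-conditioned Gaussian matrices it follows the water-filling law (3).

Theorem 2 concerns the row iteration, and it lets the dimension grow before the tolerance tends to zero. Reversing these limits, including the column steps in that regime, and treating $m$ comparable to $n$ remain open.
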